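# Quasi-Optimal Predictive Accuracy of Dynamic Mode Decomposition with Control for Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic mode decomposition with control (DMDc) fits a model of order $r$ to one trajectory of a system with $n$ states and $q$ inputs. For stable linear systems and noise-free data, we bound its prediction error under every future input in terms of the first neglected eigenvalue of a reachability Gramian. For a fixed decay rate, a Gaussian training input of length proportional to $r+q$, up to logarithmic factors, suffices regardless of $n$. So does a well-conditioned, persistently exciting input of order proportional to $r$. If the experiment starts from rest, the first SVD keeps at least $r+q$ directions, and the reduced model is stable, the worst-case error is within an explicit factor of the best possible at order $r$. Stability can fail for arbitrarily long records. We give a Riccati correction, computed from the data, that is always stable and makes this factor independent of $n$, $r$ and the sample size.

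## 1. Introduction

Dynamic mode decomposition (DMD) extracts a low-order linear model from snapshots of a dynamical system (Schmid, 2010). Its extension to actuated systems, DMDc, uses two truncated singular value decompositions (SVDs), of orders $s$ and $r$, on a record of $m$ snapshots (Proctor et al., 2016). A controller applies inputs that do not appear in the record, so the accuracy that matters is accuracy under new inputs.

Lu, Shin and Zavala (2020) derived a pointwise bound on the prediction error of DMDc and left tighter bounds as future work. Their bound has three limitations.

- Its coefficient $M_{s,m}+M_{r,m}$ dominates the distance from the system matrix $A$ to a matrix of rank $r$. It is therefore at least the $(r+1)$th singular value of $A$, which can be large for highly reducible systems.
- The dependence on $s$, $r$ and $m$ is not quantified.
- The reduced model is assumed stable on the grounds that $m$ is large. Section 4 shows that this can fail.

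Other results address neighboring questions. Korda and Mezić (2018) and Lu and Tartakovsky (2019) study DMD without control. Haseli et al. (2026) sharply bound the one-step error of Koopman control models on the recorded data. Vijaywargiya and Biros (2026) bound the error of history-enriched models by training residuals and a remainder due to the new forcing. For a known system, Redmann and Pontes Duff (2021) relate the error of Galerkin projection to the neglected eigenvalues of the exact reachability Gramian.

On the data side, the fundamental lemma identifies a controllable system from an input that is persistently exciting of order $n+1$ (Willems et al., 2005). Quantitative versions are due to Coulson et al. (2022) and Berberich et al. (2022). Data requirements fall when the system has exact low-order structure (Yu et al., 2021; Werner and Peherstorfer, 2022). Sarkar et al. (2021) learn low-order approximations from noisy data by estimating a Hankel matrix. We know of no result that compares DMDc with the best model of the same order using a number of snapshots governed by that order.

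This paper gives such a result for stable linear systems, noise-free data and a suitably exciting input (Assumption 2). The main step is to compare the trajectory with that of a low-order surrogate system and to show that only the surrogate needs to be excited. Section 2 recalls DMDc. Section 3 proves the error bound, lower bounds on the error and the sample size, and the guarantee for the corrected model. Section 4 treats two examples, and Section 5 concludes.

## 2. DMD with Control (DMDc)

The true system is
$$x_{k+1}=Ax_k+Bu_k=\Theta w_k,\qquad \Theta=[A\ \ B],\quad w_k=(x_k;u_k), \tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^q$. A semicolon denotes vertical stacking. Norms are Euclidean or spectral unless marked otherwise. The data are
$$\Omega=[w_1\ \cdots\ w_{m-1}],\qquad Y=[x_2\ \cdots\ x_m]=\Theta\Omega .$$

Let $\Pi$ be the orthogonal projector onto the $s$ leading left singular vectors of $\Omega$, or onto the range of $\Omega$ if $s$ exceeds its rank. The first SVD gives
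$$\hat\Theta=[\hat A\ \ \hat B]=Y(\Pi\Omega)^\dagger=\Theta\Pi ,$$
where the last identity is from Lu et al. (2020). Let $U\in\mathbb R^{n\times r}$ hold $r$ leading left singular vectors of $Y$, and put $P=UU^T$. The DMDc model is
$$\tilde x_{k+1}=\tilde A\tilde x_k+\tilde Bu_k,\qquad \tilde A=U^T\hat AU,\quad \tilde B=U^T\hat B . \tag{2}$$
It starts from any $\tilde x_m$, and its prediction error is $e_k=x_k-U\tilde x_k$. The inputs $u_m,u_{m+1},\dots$ are arbitrary and may depend on the data.

Two matrices describe what the truncations discard:
$$N=\begin{bmatrix}(I-P)\hat\Theta\\ I-\Pi\end{bmatrix},\qquad \Delta=\Theta-P\hat\Theta=[I\ \ \Theta]\,N . \tag{3}$$
The vector $\Delta w_k$ is the one-step error. The matrix $N$ is computable from the data.

## 3. Predictive Accuracy of DMDc

### 3.1 Preliminaries

*Assumption 1.* There are $\rho\in(0,1)$, $M\ge1$ and a symmetric matrix $H$ with $I\preceq H\preceq M^2I$ and $A^THA\preceq\rho^2H$.

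This is the usual stability assumption with its constants named. For any $\rho<1$ above the spectral radius of $A$, one can take $H=\sum_{j\ge0}\rho^{-2j}(A^j)^TA^j$. If $\|A\|\le\rho$, one can take $M=1$.

Throughout, we require $p:=\min\{r,s-q\}\ge1$. For a number $\kappa\ge3$, put
$$\theta=\sqrt{1+\|\Theta\|^2},\qquad t=1+\frac{1-\rho}{2},\qquad L=\Big\lceil\frac{3(p+\log 8\kappa)}{1-\rho}\Big\rceil .$$
Since $\log t\ge0.4(1-\rho)$, we have
$$\eta:=3^pt^{-L}\le\frac1{8\kappa}. \tag{4}$$
Set $u_k=0$ for $k\le0$ and $\phi_k=(u_k;u_{k-1};\dots;u_{k-L+1})$.

*Assumption 2.* One of the following holds.

(a) For some $\gamma>0$,
$$\sum_{k=L}^{m-1}\phi_k\phi_k^T\succeq4\gamma^2I,\qquad \sum_{k=1}^{m-1}\phi_k\phi_k^T\preceq\frac{\kappa^2\gamma^2}{4}I .$$

(b) The state $x_1$ is deterministic, $u_1,\dots,u_{m-1}$ are independent $\mathcal N(0,I)$ vectors, and
$$m\ge C_0\Big(q+\frac p{1-\rho}\Big)\log^2\frac m\delta ,$$
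where $\delta\in(0,1/2]$ and $C_0$ is a sufficiently large absolute constant. In this case we set $\gamma=\sqrt m/2$ and $\kappa=3$.

In both cases $m>L$, and neither condition involves $n$. Condition (a) holds with $m=(q+1)L$, $\gamma=1/2$ and $\kappa=4$ if the input consists of one unit pulse in each channel $i$, applied at time $iL$. Condition (b) allows $m$ to be much smaller than $qr$, in which case the input cannot be persistently exciting of order $r$.

We treat the initial state as an additional input. Put
$$B_+=[B\ \ x_1/\gamma],\qquad v_0=(0;\gamma),\qquad v_k=(u_k;0)\quad(k\ne0).$$
Then $x_{k+1}=Ax_k+B_+v_k$ for $k\ge0$, with $x_0=0$. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of
$$W=\sum_{j\ge0}A^jB_+B_+^T(A^j)^T,$$
with $\sigma_i\ge 0$ and $\sigma_i=0$ for $i>n$. Define $\sigma_i^\circ$ in the same way from the reachability Gramian of $(A,B)$. Then
$$\sigma_i^2\le(\sigma_i^\circ)^2+\frac{M^2\|x_1\|^2}{\gamma^2(1-\rho^2)},\qquad \sigma_{(q+1)j+1}\le M\rho^j\sigma_1 . \tag{5}$$
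The first bound is Weyl's inequality. The second holds because $W-A^jW(A^j)^T$ has rank at most $(q+1)j$.

The size of the recent input is measured by
$$\nu_k^2=\sum_{j\ge0}\omega_j^2\|v_{k-j}\|^2,\qquad \omega_j=\min\{1,t^{L-j}\}.$$
Directly from the definitions,
$$\nu_{k-1}\le t\nu_k,\qquad \sum_{j\ge0}\omega_j^2\le L+\frac3{1-\rho}\le2L . \tag{6}$$

Call a real pair $(F,G)$ *admissible* if $F$ is $p\times p$ with spectral radius at most $\rho$. A *filter* of $(F,G)$ is a sequence of row vectors $f=(f_j)_{j\ge0}$ with $f_0$ arbitrary and $f_j=a^TF^{j-1}G$ for $j\ge1$, for some vector $a$. Write $\|f\|^2=\sum_j\|f_j\|^2$ and $(f*u)_k=\sum_jf_ju_{k-j}$.

The first lemma is a form of the classical Bernstein–Walsh inequality for rational functions (Walsh, 1935).

**Lemma 1.** Every filter of an admissible pair satisfies $\sum_jt^{2j}\|f_j\|^2\le9^p\|f\|^2$. In particular,
$$\sum_{j\ge L}\omega_j^{-2}\|f_j\|^2\le\eta^2\|f\|^2,\qquad \sum_{j\ge0}\omega_j^{-2}\|f_j\|^2\le(1+\eta^2)\|f\|^2 . \tag{7}$$

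*Proof.* Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $F$. Then $\hat f(z)=\sum_jf_jz^j$ is a vector polynomial of degree at most $p$ divided by $\prod_i(1-\lambda_iz)$. The series converges on $|z|=t$, since $1-\rho t=(1-\rho)(1-\rho/2)>0$.

Let $b(z)=\prod_i(z-\bar\lambda_i)/(1-\lambda_iz)$, which has modulus one on $|z|=1$. The function $\hat f/b$ is analytic for $|z|>\rho$, including at infinity. Its mean square on $|z|=t$ is therefore at most its mean square on $|z|=1$, which is $\|f\|^2$.

The identity $|z-\bar\lambda|^2-|1-\lambda z|^2=(|z|^2-1)(1-|\lambda|^2)$ shows that on $|z|=t$ each factor of $b$ has modulus at most
$$\frac{t-|\lambda_i|}{1-|\lambda_i|t}\le\frac{t-\rho}{1-\rho t}=\frac3{2-\rho}\le3 .$$
Parseval's identity completes the proof. ∎

The next lemma says that the training input preserves the norms of all filters of a low-order system. Its Gaussian part uses the standard decoupling method for quadratic forms (see, e.g., Krahmer et al., 2014) and the following fact. If $T$ is a $D\times D$ matrix with centered, jointly Gaussian entries and $\ell\ge\max\{2,\log D\}$, then
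$$\|T\|_{(\ell)}:=(\mathbb E\|T\|^\ell)^{1/\ell}\le C_1\sqrt{\ell v},\qquad v=\max\{\|\mathbb E\,TT^T\|,\|\mathbb E\,T^TT\|\}. \tag{8}$$
This follows by integrating the bound $\mathbb P(\|T\|\ge\tau)\le2De^{-\tau^2/(2v)}$ of Tropp (2012, Theorem 1.5). Here and below, the $C_i$ are absolute constants.

**Lemma 2.** Fix an admissible pair $(F,G)$ with $q$ inputs. Under Assumption 2(a), all its filters satisfy
$$\gamma^2\|f\|^2\le\sum_{k=L}^{m-1}(f*u)_k^2\le\sum_{k=1}^{m-1}(f*u)_k^2\le\kappa^2\gamma^2\|f\|^2 . \tag{9}$$
Under Assumption 2(b), (9) holds for all its filters simultaneously with probability at least $1-\delta$.

*Proof.* (a) Split $f$ into consecutive blocks $f^{[0]},f^{[1]},\dots$ of $L$ lags. On $1\le k<m$, the response of block $i$ has norm at most $\frac12\kappa\gamma\|f^{[i]}\|$. Lemma 1 gives
$$\sum_{i\ge1}\|f^{[i]}\|\le3^p\|f\|\sum_{i\ge1}t^{-iL}\le2\eta\|f\| ,$$
so the blocks $i\ge1$ contribute at most $\gamma\|f\|/8$ in total. On $L\le k<m$, the response of block $0$ has norm at least $2\gamma(1-\eta)\|f\|$. Both bounds in (9) follow.

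(b) Restrict $(F,G)$ to its reachable subspace and choose coordinates in which $FF^T+GG^T=I$. This does not change the set of filters. Put $\Phi_0=(0;I_q)$, $\Phi_j=(F^{j-1}G;0)$ for $j\ge1$, and $\Phi_j=0$ for $j<0$. Then $\sum_j\Phi_j\Phi_j^T=I$, and the filters are the sequences $f=a^T\Phi$, with $\|f\|=\|a\|$.

For $|z|=1$,
$$(I-zF)^{-1}GG^T(I-zF)^{-*}=(I-zF)^{-1}+(I-zF)^{-*}-I .$$
Taking traces gives a formula familiar from rational orthonormal bases (Heuberger et al., 2005):
$$\Big\|\sum_j\Phi_jz^j\Big\|_F^2=q+\sum_i\frac{1-|\lambda_i|^2}{|1-z\lambda_i|^2}\le\Lambda:=q+\frac{2p}{1-\rho}. \tag{10}$$

Let $\mathcal I$ be $\{1,\dots,m-1\}$ or $\{L,\dots,m-1\}$. Let $Z$ have columns $\zeta_k=(\Phi*u)_k$ for $k\in\mathcal I$. For any vector $\alpha$, Parseval's identity and (10) give
$$\mathbb E\|Z\alpha\|^2=\sum_{i=1}^{m-1}\Big\|\sum_{k\in\mathcal I}\alpha_k\Phi_{k-i}\Big\|_F^2\le\Lambda\|\alpha\|^2 . \tag{11}$$

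Put $\ell=\log(m/\delta)$. For large $C_0$ we have $m\ge2L$ and $\ell\ge\max\{2,\log(p+q)\}$. Define
$$\mu(Z)=\max_{|z|=1}\Big\|\sum_{k\in\mathcal I}\zeta_kz^k\Big\| .$$
At a fixed $z$, the sum is a Gaussian vector with second moment at most $m\Lambda$, by (11). Its $L^\ell$ norm is therefore at most $\sqrt{\ell m\Lambda}$. By Bernstein's inequality for polynomials, $\mu(Z)$ is at most twice the maximum over $7m$ equally spaced points. Hence
$$\|\mu(Z)\|_{(\ell)}\le2(7m)^{1/\ell}\sqrt{\ell m\Lambda}\le C_2\sqrt{\ell m\Lambda}. \tag{12}$$

Let $\chi=\|ZZ^T-\mathbb E\,ZZ^T\|_{(\ell)}$, and let $Z'$ be an independent copy of $Z$. Jensen's inequality and the distribution-preserving rotation $(Z,Z')\mapsto(Z+Z',Z-Z')/\sqrt2$ give
$$\chi\le\|ZZ^T-Z'Z'^T\|_{(\ell)}\le2\|ZZ'^T\|_{(\ell)} .$$
Condition on $Z'$ and put $T=ZZ'^T$. By (11), $\|\mathbb E\,T^TT\|\le\Lambda\|Z'\|^2$. For a unit vector $a$ and $f=a^T\Phi$, Parseval's identity gives
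$$a^T(\mathbb E\,TT^T)a=\sum_{i=1}^{m-1}\Big\|\sum_{k\in\mathcal I}\zeta_k'f_{k-i}\Big\|_F^2\le\mu(Z')^2 .$$
Since $\mathbb E\,ZZ^T\preceq mI$, we also have $\|Z'\|_{(\ell)}^2\le m+\chi$. Applying (8) conditionally and then (12),
$$\chi\le2C_1\sqrt\ell\,\Big(C_2\sqrt{\ell m\Lambda}+\sqrt{\Lambda(m+\chi)}\Big)\le C_3\,\ell\sqrt{\Lambda/m}\,(m+\chi).$$
For large $C_0$ this forces $\chi\le m/(8e)$. By Markov's inequality, $\|ZZ^T-\mathbb E\,ZZ^T\|\le m/8$ for both choices of $\mathcal I$, except with probability at most $2e^{-\ell}\le\delta$.

For the larger index set, this gives $ZZ^T\preceq\frac98mI\preceq\kappa^2\gamma^2I$. For the smaller one, (7) gives $\mathbb E\,ZZ^T\succeq(m-L)(1-\eta^2)I$, so $ZZ^T\succeq\frac14mI=\gamma^2I$. ∎

### 3.2 Error Dynamics for the DMDc Model

We first construct the surrogate, which is used only in the analysis. Let $\mathcal V$ be spanned by $p$ leading eigenvectors of $W$. Let $J$ be the projector onto $\mathcal V$ that is orthogonal in the inner product $x^THy$. Projection in a Lyapunov inner product is a standard way to preserve stability (see Pulch, 2017). Define
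$$\bar x_0=0,\qquad \bar x_{k+1}=JA\bar x_k+JB_+v_k,\qquad \xi_k=x_k-\bar x_k .$$
The operator $JA$ has $H$-norm at most $\rho$, so $(JA|_{\mathcal V},JB)$ is admissible.

Under Assumption 2(b) this pair is deterministic. In that case, **every statement below that uses Assumption 2 holds on the event that (9) is true for this pair**. The event has probability at least $1-\delta$ and does not depend on future inputs.

For a filter $f$ of $(JA|_{\mathcal V},JB_+)$, write $f=(f^u,f^0)$, where $f^0$ is the last column. Then
$$(f*v)_k=(f^u*u)_k+\gamma f_k^0 . \tag{13}$$

**Lemma 3.** Under Assumptions 1 and 2, with $d=2M\sigma_{p+1}/(1-\rho)^2$,
$$\|[\xi_1\ \cdots\ \xi_m]\|\le\sqrt2\,\kappa\gamma d,\qquad \|\xi_k\|\le3d\,\nu_k\quad(k\ge1).$$

*Proof.* For a matrix sequence $X=(X_j)_{j\ge0}$, write $|X|=\|H^{1/2}[X_0\ X_1\ \cdots]\|$. Since $Jx$ is the point of $\mathcal V$ nearest to $x$ in the $H$-norm, the sequence $X_j=(I-J)A^jB_+$ satisfies $|X|\le M\sigma_{p+1}$.

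Let $D_j=A^jB_+-(JA)^jJB_+$ and $D_{-1}=0$. Then $D_j=JAD_{j-1}+X_j$, so $|D|\le M\sigma_{p+1}/(1-\rho)$. The sequence $E_j=D_j-AD_{j-1}$ therefore satisfies $|E|\le(1+\rho)|D|\le(1-\rho)d$. Explicitly,
$$E_0=(I-J)B_+,\qquad E_j=(I-J)A(JA)^{j-1}JB_+\quad(j\ge1),$$
and
$$\xi_{k+1}=A\xi_k+h_k,\qquad h_k=(I-J)(A\bar x_k+B_+v_k)=(E*v)_k . \tag{14}$$

For every unit vector $a$, the sequence $f=a^TH^{1/2}E$ is a filter of the order-$p$ surrogate, and $\|f\|\le(1-\rho)d$. By (9) and (13), its response on $0\le k<m$ has norm at most $\kappa\gamma\|f^u\|+\gamma\|f^0\|\le\sqrt2\kappa\gamma\|f\|$. Thus
$$\|H^{1/2}[h_0\ \cdots\ h_{m-1}]\|\le\sqrt2\,\kappa\gamma(1-\rho)d .$$
Since $\xi_0=0$ and $A$ has $H$-norm at most $\rho$, the first claim follows from (14).

By (7) and Cauchy–Schwarz, $\|H^{1/2}h_k\|\le\sqrt{1+\eta^2}\,(1-\rho)d\,\nu_k$ for all $k\ge0$. Iterating (14) and using (6),
$$\|\xi_k\|\le\sqrt{1+\eta^2}\,\frac{(1-\rho)t}{1-\rho t}\,d\,\nu_k\le3d\,\nu_k ,$$
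because the fraction equals $(3-\rho)/(2-\rho)\le2$. ∎

We next bound the one-step error beyond the training data. Define
$$\varepsilon=8\kappa\theta d=\frac{16\,\kappa\,\theta M}{(1-\rho)^2}\,\sigma_{p+1}. \tag{15}$$

**Theorem 4.** Under Assumptions 1 and 2, for every future input and all $k\ge L$,
$$\|\Delta w_k\|\le\varepsilon\nu_k,\qquad \|Nw_k\|\le\varepsilon\nu_k .$$
Moreover, $\|N(0;I_q)\|\le\varepsilon$.

*Proof.* Form $\bar w_k$, $\bar\Omega$ and $\bar Y$ by replacing $x_k$ with $\bar x_k$. Then $\bar Y$ has rank at most $p\le r$, and $\bar\Omega$ has rank at most $p+q\le s$. By Lemma 3 and the optimality of the truncated SVD, each of
$$\|\Omega-\bar\Omega\|,\qquad\|(I-P)Y\|,\qquad\|(I-\Pi)\Omega\|$$
is at most $\sqrt2\kappa\gamma d$.

Let $Q$ project onto the retained right singular vectors of $\Omega$, so that $\Pi\Omega=\Omega Q$. The two blocks of $N\Omega$ are $(I-P)YQ$ and $(I-\Pi)\Omega(I-Q)$. Hence $\|N\Omega\|\le\sqrt2\kappa\gamma d$. By (3), both $R=N$ and $R=\Delta$ satisfy
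$$\|R\|\le2\theta,\qquad \|R\Omega\|\le\sqrt2\,\kappa\gamma\theta d,\qquad \|R\bar\Omega\|\le3\sqrt2\,\kappa\gamma\theta d . \tag{16}$$

Fix a unit vector $a$. Then $a^TR\bar w_k=(f*v)_k$, where $f$ is a filter of the surrogate with $f_0^u=a^TR(0;I_q)$ and $f_0^0=0$. This filter depends on the data, which is allowed because (9) holds for all filters simultaneously.

Put $y=a^TR\bar\Omega$. We apply (7), (9) and (13), first on $L\le k<m$ and then on $1\le k<m$:
$$\gamma\|f^u\|\le\|y\|+\eta\gamma\|f^0\|,\qquad (1-\eta)\gamma\|f^0\|\le\|y\|+\kappa\gamma\|f^u\| .$$
By (4), $\eta+\kappa\eta\le1/4$. Substituting the first inequality into the second gives $\gamma\|f^0\|\le\frac83\kappa\|y\|$, and hence
$$\eta\gamma\|f^0\|\le\tfrac13\|y\|,\qquad \gamma\|f^u\|\le\tfrac43\|y\| . \tag{17}$$

For $k\ge L$, only a lag of $f^0$ that is at least $L$ enters (13). Cauchy–Schwarz, (7), (16) and (17) give
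$$|a^TR\bar w_k|\le\big((1+\eta^2)\|f^u\|^2+\eta^2\|f^0\|^2\big)^{1/2}\nu_k\le\frac{\sqrt2\,\|y\|}{\gamma}\nu_k\le6\kappa\theta d\,\nu_k .$$
By Lemma 3 and $\kappa\ge3$, we also have $\|R(w_k-\bar w_k)\|\le6\theta d\,\nu_k\le2\kappa\theta d\,\nu_k$. Adding the two bounds proves the first assertion. The second follows from $\|f_0^u\|\le\|f^u\|\le4\sqrt2\,\kappa\theta d\le\varepsilon$. ∎

We can now state the main result. It makes no assumption on the stability or diagonalizability of $\tilde A$.

**Theorem 5.** Under Assumptions 1 and 2, with $p=\min\{r,s-q\}\ge1$, the DMDc model (2) satisfies, for every future input and all $k>m$,
$$\boxed{\ \|e_k\|\le\|\tilde A^{k-m}\|\,\|e_m\|+\frac{48\,\kappa\,\theta^2M}{(1-\rho)^2}\;\sigma_{p+1}\sum_{j=m}^{k-1}\|\tilde A^{k-1-j}\|\,\nu_j .\ } \tag{18}$$
If $\tilde x_m=U^Tx_m$, then $\|e_m\|\le\varepsilon\nu_{m-1}$. In addition,
$$\|\tilde A\|\le\|A\|+\varepsilon\|B\| . \tag{19}$$

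*Proof.* For later use, we treat the more general model
$$\tilde x_{k+1}=\tilde A\tilde x_k+\tilde Bu_k+KN(U\tilde x_k;u_k), \tag{20}$$
where $K$ is any gain. DMDc is the case $K=0$. Put
$$C=N(U;0),\qquad \tilde A_K=\tilde A+KC,\qquad \Xi=P\hat\Theta+UKN .$$
Then $U\tilde x_{k+1}=\Xi\big(w_k-(e_k;0)\big)$. Splitting $e_k=Pe_k+(I-P)x_k$ gives
$$e_{k+1}=U\tilde A_KU^Te_k+(\Delta-UKN)w_k+\Xi\big((I-P)x_k;0\big). \tag{21}$$

For $k\ge m$, Theorem 4 gives
$$\|(I-P)x_k\|=\|(I-P)\Delta w_{k-1}\|\le\varepsilon\nu_{k-1}\le\tfrac32\varepsilon\nu_k .$$
At $k=m$ this proves the claim about $e_m$. Since $\|\Xi\|\le\theta(1+\|K\|)$, the last two terms of (21) have total norm at most $3\theta(1+\|K\|)\varepsilon\nu_k$. Iterating,
$$\|e_k\|\le\|\tilde A_K^{k-m}\|\,\|e_m\|+3\theta(1+\|K\|)\,\varepsilon\sum_{j=m}^{k-1}\|\tilde A_K^{k-1-j}\|\,\nu_j . \tag{22}$$
Taking $K=0$ gives (18).

Finally, partition $\Pi$ according to states and inputs, so that $\hat A=A\Pi_{11}+B\Pi_{21}$. We have $\|\Pi_{11}\|\le1$. Theorem 4 gives $\|\Pi_{21}\|\le\|(I-\Pi)(0;I_q)\|\le\varepsilon$. This proves (19). ∎

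The truncation orders enter through $\sigma_{p+1}$, which decays geometrically by (5). Under Assumption 2(b), (5) also shows that a nonzero initial state increases $\sigma_{p+1}$ by at most $O(m^{-1/2})$.

To compare models, define the worst-case error under future inputs of unit energy:
$$\mathcal E=\limsup_{k\to\infty}\ \sup\Big\{\|e_k\|:\ \sum_{j\ge m}\|u_j\|^2\le1\Big\}.$$

**Corollary 6.** In the setting of Theorem 5, suppose that $\Gamma=\sum_{j\ge0}\|\tilde A^j\|$ is finite. Then
$$\mathcal E\le3\theta\Gamma\varepsilon,\qquad\text{and}\qquad \limsup_{k\to\infty}\|e_k\|\le3\theta\Gamma\varepsilon\sqrt{2L}\,\bar u\quad\text{if }\sup_{k\ge m}\|u_k\|\le\bar u . \tag{23}$$
If $\|A\|\le\rho$ and $\varepsilon\|B\|\le(1-\rho)/2$, then $\Gamma\le2/(1-\rho)$ automatically.

*Proof.* The contribution of $v_0,\dots,v_{m-1}$ to $\nu_j$ tends to zero. The contribution of the future input is at most $1$ in the first case. By (6), it is at most $\sqrt{2L}\,\bar u$ in the second. Now apply (18). The last claim follows from (19). ∎

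The condition $\Gamma<\infty$ is implied by the stability hypothesis of Lu et al. (2020). The next result shows how little room is left in the error and in the sample size. Part (i) is the classical width argument for an ellipsoid.

**Proposition 7.**

(i) Every predictor whose values lie in a fixed $r$-dimensional subspace has $\mathcal E\ge\sigma^\circ_{r+1}$, even if it knows $A$ and $B$.

(ii) If $m\le r+q$, then for every training input there are two systems with $x_1=0$, $\|A\|\le\rho$ and $\sigma_{r+1}=0$ that produce the same data, and no predictor has $\mathcal E=0$ for both.

*Proof.* (i) By the Courant–Fischer theorem, some unit vector $a$ orthogonal to the subspace satisfies $\sum_{j\ge0}\|a^TA^jB\|^2\ge(\sigma_{r+1}^\circ)^2$. We have $\|e_k\|\ge|a^Tx_k|$. A unit-energy input of suitable sign makes $|a^Tx_k|^2\ge\sum_{j<k-m}\|a^TA^jB\|^2$. Let $k\to\infty$.

(ii) Take a controllable pair with $n=r$ and $\|A\|<\rho$. The matrix $\Omega$ has fewer columns than rows, so there is a small nonzero perturbation $[A'\ B']-[A\ B]$ that annihilates $\Omega$ and keeps $\|A'\|\le\rho$. The two systems produce the same data. By controllability, $A^jB\ne A'^jB'$ for some $j$. The two values of $\mathcal E$ then sum to at least $\|A^jB-A'^jB'\|>0$. ∎

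Consequently, in the setting of Corollary 6 with $x_1=0$ and $s\ge r+q$,
$$\sigma_{r+1}^\circ\ \le\ \mathcal E\ \le\ \frac{48\,\kappa\,\theta^2M\,\Gamma}{(1-\rho)^2}\,\sigma_{r+1}^\circ . \tag{24}$$
The lower bound holds for every model of order $r$. For fixed $\rho$, the sample size in Assumption 2(b) is optimal up to a constant and the factor $\log^2(m/\delta)$.

### 3.3 Error Dynamics for a Stabilized Model

The factor $\Gamma$ can be infinite, as Section 4 shows. Reduced models have previously been stabilized by constrained optimization (Amsallem and Farhat, 2012; Benner et al., 2017). Here we need a correction that also preserves the accuracy in (24).

By Theorem 4, the computable signal $Nw_k$ is nearly zero along the true trajectory. We therefore treat it as a measurement whose observed value is zero, and use the corresponding Kalman gain in (20). With $C=N(U;0)$, solve the $r\times r$ Riccati equation
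$$S=\tilde AS\tilde A^T-\tilde ASC^T(I+CSC^T)^{-1}CS\tilde A^T+I, \tag{25}$$
and set $K=-\tilde ASC^T(I+CSC^T)^{-1}$. Then (20) is a linear model of order $r$. Its construction uses no knowledge of $A$, $B$, $H$, $M$ or $\rho$.

We use the standard fact that (25) has a unique positive semidefinite solution whenever $\tilde A+K_0C$ has spectral radius below one for some $K_0$ (Anderson and Moore, 1979, Chapter 4).

**Theorem 8.** Let Assumption 1 hold, and put
$$\beta^2=\frac{M^2(1+\theta^2)}{1-\rho^2},\qquad \rho_*=\sqrt{1-\beta^{-2}} .$$
For all data generated by (1) and all truncation orders, (25) has a unique positive semidefinite solution, and
$$\|K\|\le\beta,\qquad \|\tilde A_K^j\|\le\beta\rho_*^j\quad(j\ge0).$$
If $p\ge1$ and Assumption 2 also holds, the corrected model (20) satisfies, for every future input and all $k>m$,
$$\|e_k\|\le\beta\rho_*^{k-m}\|e_m\|+6\beta^2\theta\,\varepsilon\sum_{j=m}^{k-1}\rho_*^{k-1-j}\nu_j . \tag{26}$$
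In particular, (23) holds with $\Gamma$ replaced by $4\beta^4$. So does (24), when $x_1=0$ and $s\ge r+q$.

*Proof.* Let $U^\sharp=(U^THU)^{-1}U^TH$. Then $U^\sharp U=I$, and $UU^\sharp$ is an $H$-orthogonal projector. Consider the comparison gain $K_0=U^\sharp[I\ \ \Theta]$. By (3),
$$A_0:=\tilde A+K_0C=\tilde A+U^\sharp(AU-U\tilde A)=U^\sharp AU .$$
The operator $UA_0^jU^\sharp=(UU^\sharp A)^jUU^\sharp$ has $H$-norm at most $\rho^j$, so $\|A_0^jU^\sharp\|\le M\rho^j$. Thus $A_0$ is stable and $S$ exists.

Completing the square in (25) gives, for every gain $K'$,
$$\tilde A_{K'}S\tilde A_{K'}^T+I+K'K'^T=S+(K'-K)(I+CSC^T)(K'-K)^T . \tag{27}$$
Take $K'=K_0$, drop the last term and iterate. Since $I+K_0K_0^T=U^\sharp(UU^T+I+\Theta\Theta^T)(U^\sharp)^T$, we obtain
$$S\preceq\sum_{j\ge0}A_0^j(I+K_0K_0^T)(A_0^j)^T\preceq(1+\theta^2)\sum_{j\ge0}M^2\rho^{2j}I=\beta^2I .$$

Now take $K'=K$ in (27). This gives $I+KK^T\preceq S$, so $\|K\|\le\beta$. It also gives $\tilde A_KS\tilde A_K^T\preceq S-I\preceq\rho_*^2S$. Hence
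$$\tilde A_K^j(\tilde A_K^j)^T\preceq\tilde A_K^jS(\tilde A_K^j)^T\preceq\beta^2\rho_*^{2j}I .$$
Substituting these bounds into (22) proves (26). The last claims follow as in Corollary 6, using $1/(1-\rho_*)\le2\beta^2$. ∎

## 4. Case Studies

Both examples are worked analytically.

*A 2D diffusion system.* Consider the heat equation with diffusivity $\alpha$ on a square of side $a$, with zero boundary and initial values and $q$ fixed bounded source profiles. This is a variant of the test problem of Lu et al. (2020). Discretize by backward Euler with step $\tau$ and the five-point negative Laplacian $\mathcal L$, and scale the state so that its norm is the discrete $L^2$ norm. Then $A=(I+\alpha\tau\mathcal L)^{-1}$ is symmetric, and $\|B\|$ is bounded independently of the mesh.

For mesh width $h\le a/2$, the eigenvalues of $\mathcal L$ are
$$\frac4{h^2}\Big(\sin^2\frac{i\pi h}{2a}+\sin^2\frac{j\pi h}{2a}\Big),\qquad 1\le i,j<a/h .$$
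The smallest is at least $16/a^2$, so Assumption 1 holds on every mesh with $M=1$ and $\rho=(1+16\alpha\tau/a^2)^{-1}$.

For $r<n$, the $(r+1)$th smallest eigenvalue is at most $8\pi^2(r+1)/a^2$. The coefficient in the earlier bound therefore satisfies
$$M_{s,m}+M_{r,m}\ \ge\ \|A-U\tilde AU^T\|\ \ge\ \frac1{1+8\pi^2\alpha\tau(r+1)/a^2},$$
and cannot decay faster than $1/r$.

In contrast, take $s=r+q$ and a training input satisfying Assumption 2(b). By (5) and Corollary 6, uncorrected DMDc is stable once $r$ exceeds a mesh-independent threshold, and $\mathcal E=O(\rho^{r/(q+1)})$. This holds with probability at least $1-\delta$. Neither the implied constant nor the required sample size depends on the mesh.

*An unstable DMDc model.* Let
$$A=\begin{bmatrix}1.3&-2.6\\0.65&-1.3\end{bmatrix},\qquad B=\begin{bmatrix}-14\\-17\end{bmatrix},\qquad x_1=0,\qquad r=1,\quad s=3 .$$
Then $A^2=0$, so Assumption 1 holds, and $g:=AB=(26;13)$.

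Take $\kappa=101$. Let the training input consist of $i$ repetitions of the following pattern: $L$ zeros, a single one, $L$ zeros, 25 ones, and $L$ zeros. In the sums of Assumption 2(a), each single one contributes $I$ and each run contributes at most $625I$. So the assumption holds with $4\gamma^2=i$.

Since $x_{k+1}=Bu_k+gu_{k-1}$,
$$YY^T=i\big[26(BB^T+gg^T)+24(Bg^T+gB^T)\big]=i\begin{bmatrix}5200&0\\0&1300\end{bmatrix}.$$
Thus $U=\pm(1;0)$. The matrix $\Omega$ contains the columns $(0;1)$, $(B;0)$ and $(g;0)$, so it has rank three and $\hat A=A$. Nevertheless, $\tilde A=1.3$ and $\tilde B=\mp14$ for every $i$, so $\mathcal E=\infty$.

A long, persistently exciting record and an exact, stable $\hat A$ therefore do not make DMDc stable. Theorem 8 applies to these same data.

## 5. Conclusions and Future Work

For stable linear systems with noise-free, suitably exciting data, we bounded the prediction error of DMDc in terms of the first neglected eigenvalue of a reachability Gramian. For experiments from rest with $s\ge r+q$, a stable DMDc model is optimal among models of order $r$ up to the explicit factor in (24). For a fixed decay rate, a Gaussian record of length nearly linear in $r+q$ suffices, and no method can give such a guarantee with $m\le r+q$. One Riccati equation removes the stability hypothesis on the reduced model.

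The constants contain powers of $1/(1-\rho)$ that we have not optimized. Assumption 2 is not needed for the bound of Lu et al. (2020), and it excludes narrow-band training inputs such as the sinusoid in their experiment. Guarantees for such inputs on restricted classes of future inputs, and extensions to noisy snapshots, are left for future work.
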